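# Variance-Constrained Clustering Has Approximation Threshold 5/4 in Every Fixed Dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Constraint-Driven Clustering (CDC), points are partitioned into any number of clusters so as to minimize the sum of squared distances to the cluster means. Every cluster must have at least *Sig* points and variance at least *Var*. The problem is known to be NP-hard, and its variance constraint has so far been handled by heuristics. We determine its approximability for every fixed *Sig* and every fixed dimension $d\ge2$, with *Var* part of the input. A deterministic polynomial-time algorithm meets both constraints exactly and achieves ratio $5/4+\varepsilon$, while ratio $5/4-\varepsilon$ is NP-hard. The gap is caused entirely by numerical precision: the same algorithm is a polynomial-time approximation scheme if the coordinates are polynomially bounded integers, or if variances may fall short by an inverse polynomial fraction. For fixed *Sig* and unbounded dimension we give a constant-factor approximation.

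**Keywords:** Constraints, Clustering, Minimum variance, Approximation algorithms, Hardness of approximation

## 1. INTRODUCTION

Many applications do not prescribe a number of clusters. They prescribe what makes a single cluster acceptable. Ge, Ester, Jin and Davidson [12] modeled this as Constraint-Driven Clustering, with lower bounds on the size and the variance of every cluster. They gave two main motivations.

**Privacy Preservation.** A published group summary can reveal its members if the group is small, and also if its members are nearly identical. A variance bound excludes the second case. Since the bound is a promise to the individuals concerned, one wants it met exactly.

**Sensor Networks.** Transmission energy grows quadratically with distance. Size and variance bounds thus serve to balance load and energy use among clusters.

The authors of [12] showed that CDC is NP-hard in the plane and designed a fast heuristic. This leaves open how close to the optimum an efficient algorithm can get. We know of no published approximation guarantee for the variance constraint. The constraint is awkward because it is not monotone: adding a point to a valid cluster can invalidate it, and so can removing one.

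Throughout, clusters are represented by their means, *Sig* is a constant, and $Var>0$ is part of the input. Our contributions are as follows.

(1) In every fixed dimension, a deterministic polynomial-time algorithm satisfies both constraints exactly at cost at most
$$(1+\varepsilon)\,OPT+\tfrac14\,n\cdot Var\ \le\ (5/4+\varepsilon)\,OPT,$$
where $n$ is the number of points (Theorem 5.4).

(2) Ratio $5/4-\varepsilon$ is NP-hard in the plane, for every fixed $Sig\ge1$ (Theorem 3.1).

(3) In fixed dimension, ratio $1+\varepsilon$ is achievable for polynomially bounded integer coordinates. It is also achievable on all inputs if variances need only reach $(1-1/\mathrm{poly}(n))Var$ (Theorem 5.5).

(4) A constant ratio depending only on *Sig* is achievable in arbitrary dimension (Theorem 4.2).

Three ideas lead to the upper bound. First, a feasible set with a light spanning tree can be clustered at almost the trivial lower bound. Second, this lets us choose clusters one range of scales at a time, paying a local penalty for the points left behind. Third, a rounded dynamic program cannot find clusters whose variance barely meets the bound, but we can eliminate the troublesome ones at a cost of $Var/4$ per point.

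Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bound. Section 4 presents the algorithm, Section 5 evaluates its quality, and Section 6 concludes.

## 2. RELATED WORK

**Cluster-level Constraints.** The closest work is [12], whose hardness results concern exact optimization. With a size bound alone, CDC is known as microaggregation, for which an $O(Sig^3)$-approximation is given in [8]. The general schemes for constrained $k$-means in [2, 7] need a constant number of clusters to run in polynomial time. Here the number of clusters may be linear in $n$.

**Low-dimensional Clustering.** Unconstrained $k$-means has a polynomial-time approximation scheme (PTAS) in every fixed dimension [5, 10]; see [4] for recent bounds on the running time. Theorem 3.1 shows that a variance bound rules out such a scheme for CDC unless P = NP.

**Diversity Maximization.** Cevallos, Eisenbrand and Morell [3] proved that maximizing the sum of squared pairwise distances of a subset of given size is NP-hard in $\mathbb R^3$. They encode a subset-sum condition in the centroid of unit vectors. Our reduction uses this idea and turns it into a constant gap.

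**Algorithmic Tools.** We use shifted grids [9, 14], layering by cost magnitude as in [6], and the growing of components until they are feasible [13]. We also use a standard tree traversal [1], the sampling argument of [15], and the count, linear sum and squared sum that summarize clusters in [12, 16].

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 The CDC Problem

For a nonempty set $C$ of points, let $\mu_C$ be its mean, $S(C)=\sum_{p\in C}\|p-\mu_C\|^2$ its cost, and $v_C=S(C)/|C|$ its variance.

**DEFINITION 1 (CDC).** *The input is a multiset $P$ of $n$ points in $\mathbb Q^d$, an integer $Sig\ge1$ and a rational $Var>0$, all in binary. A set $C$ is* feasible *if $|C|\ge Sig$ and $v_C\ge Var$. The task is to partition $P$ into feasible clusters of minimum total cost, denoted $OPT$.*

We write $k=Sig$. Outside Section 3.2 we scale so that $Var=1$. Squared distances stay rational, and grid cells can still be computed exactly. The *slack* of $C$ is $\sigma(C)=S(C)-|C|$. A clustering costs $n$ plus its total slack, so $OPT\ge n$.

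We use the standard identities, for disjoint $A,B$ and any point $z$:
$$S(A\cup B)=S(A)+S(B)+m(A,B),\qquad m(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2, \tag{1}$$
$$S(C)=\sum_{p\in C}\|p-z\|^2-\frac1{|C|}\Big\|\sum_{p\in C}(p-z)\Big\|^2. \tag{2}$$
By (1), slack is superadditive and disjoint unions of feasible sets are feasible. Hence a solution exists exactly when $P$ is feasible, which we assume. Singletons are infeasible.

The *weight* of a tree is the sum of its squared edge lengths. Let $W(C)$ be the least weight of a spanning tree of $C$. Four further facts will be used.

- **(F1)** $\mathrm{diam}(C)^2\le 2S(C)\le |C|\,\mathrm{diam}(C)^2$.
- **(F2)** $W(C)\le2S(C)$. Take the star at the point of $C$ nearest to $\mu_C$.
- **(F3)** Moving every point by at most $\eta$ changes $\sqrt{S(C)}$ by at most $\eta\sqrt{|C|}$, since centering is an orthogonal projection.
- **(F4)** A tree of weight $W$ yields a path of weight at most $6W$ on the same vertices. In a depth-first traversal, list even-depth vertices on entry and odd-depth vertices on exit. Consecutive vertices are then at most three traversal steps apart, and each edge is traversed twice.

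Hidden constants may depend on $k$, on subscripts, and, except in Section 4.1, on $d$. We assume $\varepsilon\le1/100$ and rescale $\varepsilon$ by constant factors freely.

### 3.2 Complexity Analysis

We reduce from X3C: given $3q$ elements and a family of triples, decide whether some triples cover every element exactly once. X3C is NP-complete even if each element lies in at most three triples [11].

**THEOREM 3.1.** *For all fixed $d\ge2$, $Sig\ge1$ and $\varepsilon>0$, approximating CDC within $5/4-\varepsilon$ is NP-hard.*

PROOF. By taking disjoint copies, we may assume that $q$ exceeds any given constant. By repeating triples, we may assume that there are exactly $3q$ of them, $T_1,\dots,T_{3q}$. Number the elements $1,\dots,3q$ and put
$$w_i=\sum_{e\in T_i}(3q+1)^e,\qquad w_0=\sum_{e=1}^{3q}(3q+1)^e.$$
No carries occur, so a subfamily has total $w_0$ exactly when it is an exact cover.

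Let $\theta=1/(32qw_0^2)$ and $u(t)=\big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\big)$. The point $u(t)$ is on the unit circle, within $2t^2$ of $(1,2t)$. The instance has $Var=1-(\theta/8q)^2$ and the following points:

1. $3q$ *right* points $u(\theta w_i)$, for $1\le i\le 3q$;
2. $q$ *left* points, namely $-u(\theta w_0)$ and $q-1$ copies of $(-1,0)$;
3. one *far* point $(1,\lceil\sqrt{2q}\rceil+2)$.

Let $A$ be a nonempty set of circle points, with $a_R$ right points and $a_L$ left points. Then $v_A=1-\|\mu_A\|^2$. Let $w(A)$ be the total of the $w_i$ over its right points, minus $w_0$ if $A$ contains $-u(\theta w_0)$. The sum of the points of $A$ is within $8q\theta^2w_0^2=\theta/4$ of the vector
$$(a_R-a_L,\ 2\theta\,w(A)).$$
If this vector is nonzero, then $\|\mu_A\|\ge 7\theta/16q$ and $A$ is infeasible. If it is zero, then $a_R\ge1$, and $w(A)=0$ forces the right points of $A$ to form an exact cover.

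Moving all circle points to $(\pm1,0)$ changes the cost of any subset by $O(1)$, by (F3). We use this to compute costs.

Suppose there is no exact cover. Then every feasible cluster contains the far point, so $\{P\}$ is the only solution. Its cost is at least $3q+2q-O(1)$, and it is feasible for large $q$.

Suppose there is an exact cover. Let $A$ consist of its $q$ right points and all left points. Then $\|\mu_A\|\le\theta/8q$, so $A$ is feasible, and $S(A)\le2q$. The remaining $2q+1$ points cost $2q+\Theta(\sqrt q)$ and are feasible for large $q$. Thus $OPT\le4q+O(\sqrt q)$.

The ratio between the two cases tends to $5/4$. □

## 4. ALGORITHM

The algorithm first selects clusters, from large scales to small ones, and then completes the selection to a clustering of $P$. We describe the completion first, since its cost dictates the objective of the selection.

### 4.1 Clustering along a Tree

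**LEMMA 4.1.** *In any dimension, a feasible set $K$ can be partitioned in polynomial time into feasible clusters of total cost at most $(1+\varepsilon)|K|+O_\varepsilon(W(K))$.*

PROOF. Order $K$ along a path given by (F4), and let $w(I)$ be the path weight inside an interval $I$. Fix an integer $t\ge k$. Every infeasible interval satisfies
$$\mathrm{diam}(I)^2\le 8|I|/t+8t\,w(I),\qquad \sigma(I)\le k\,\mathrm{diam}(I)^2. \tag{3}$$
The first bound is clear if $|I|\le t$. Otherwise $S(I)<|I|$. Each point lies in a subinterval of $t$ points, one of which is within $\sqrt{|I|/t}$ of $\mu_I$. So each point is within $\sqrt{|I|/t}+\sqrt{t\,w(I)}$ of $\mu_I$. The second bound holds because $\sigma(I)<0$ or $|I|<k$.

Repeatedly cut off the shortest feasible prefix. If a remainder $R$ is left, add the preceding piece to $R$ for as long as the result is infeasible, and then attach $R$ to the piece before it. This cuts $K$ into feasible intervals $U=C\cup R$. Here $C$ is a shortest feasible prefix, and $R$ is empty or infeasible.

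Fix such a $U$ and let $\Delta=\mathrm{diam}(U)$. By (F1), $\Delta^2\ge2$. The set $U$ consists of at most three infeasible intervals: $C$ without its last point, that point, and $R$. Hence (3) gives
$$\Delta^2=O(|U|/t+t\,w(U)),\qquad \sigma(C),\ \sigma(R)\le(k+1)\Delta^2 .$$
Put $\tau=\varepsilon|U|+c\Delta^2$ for a large constant $c=c(\varepsilon,k)$. If $\sigma(U)\le2\tau$, we keep $U$. Otherwise $R\ne\emptyset$, and we split $U$ into two feasible sets of slack at most $2\tau$ each.

*A fractional split.* For $x\in[0,1]^U$ let $\sigma(x)=\min_z\sum_p x_p(\|p-z\|^2-1)$. This function is concave, positively homogeneous and $\Delta^2$-Lipschitz in the $\ell_1$ norm. For $\alpha,\beta\in[0,1]$ define
$$f(\alpha,\beta)=\sigma(\alpha1_C+\beta1_R),\qquad \bar f(\alpha,\beta)=f(1-\alpha,1-\beta).$$
At the center of the square, both equal $\sigma(U)/2>\tau$. On its boundary, one of them is at most $(k+1)\Delta^2<\tau$. So $\{\min(f,\bar f)\ge\tau\}$ is a centrally symmetric convex body, and $\min(f,\bar f)=\tau$ on its boundary curve. The function $f-\bar f$ changes sign under the symmetry, so it vanishes somewhere on this curve. At that point $f=\bar f=\tau$.

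*Rounding.* Take a prime $\pi\in[|U|,2|U|]$ and round $\alpha,\beta$ to multiples of $1/\pi$. This changes $f$ and $\bar f$ by at most $\Delta^2\le\tau/4$. Let $x=\alpha1_C+\beta1_R$, with mass $\lambda=\sum_px_p$ and weighted mean $z$. Note that $\lambda\ge\sigma(x)/\Delta^2\ge c/2$.

Choose $a,b$ uniformly modulo $\pi$, and put the $i$-th point $p$ into $Y$ if $((ai+b)\bmod\pi)<\pi x_p$. These events are pairwise independent. Therefore:

- $T=\sum_{p\in Y}(\|p-z\|^2-1)$ has expectation $\sigma(x)$ and variance at most $2\Delta^2(|U|+\tau)\le4\tau^2/(\varepsilon c)$;
- $|Y|$ has expectation $\lambda$ and variance at most $\lambda$;
- $\|\sum_{p\in Y}(p-z)\|^2$ has expectation at most $\lambda\Delta^2$.

For large $c$, with probability above $1/2$, we have $|T-\sigma(x)|\le\tau/4$ and $|Y|\ge\lambda/2\ge k$, and the third quantity is at most $10\lambda\Delta^2$. Then (2) gives $0\le\sigma(Y)\le2\tau$. The same argument applies to $U\setminus Y$. Trying all $O(|U|^4)$ choices of $\alpha,\beta,a,b$ thus finds the split.

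The total slack is at most $\sum_U4\tau\le4\varepsilon|K|+O(c|K|/t+ctW(K))$. Take $t\ge c/\varepsilon$. □

We obtain feasible sets by a *merging process*. It starts from a partition of $P$ into groups. While some group is infeasible, one such group chooses an edge to an outside point and is merged with the group of that point.

Among all infeasible groups that ever occur, call the inclusion-maximal ones *critical*. Critical groups are disjoint, cover all initial singletons, and choose at most one edge each. Moreover:

**(F5)** Every chosen edge lies inside a critical group or is chosen by one.

Indeed, a group that strictly contains the chooser also contains the result of the merge.

**THEOREM 4.2.** *For fixed Sig, CDC in arbitrary dimension has a polynomial-time approximation algorithm whose ratio depends only on Sig.*

PROOF. Start from singletons, and let each group $X$ choose its shortest outgoing edge, of length $\mathrm{gap}(X)$. For critical $X$, let $X^*\subseteq X$ be an infeasible group of largest gap. If $|X|\ge k$, then $W(X)\le2S(X)<2|X|$. Otherwise $W(X)\le k\,\mathrm{gap}(X^*)^2$. By (F5), the final groups have trees of total weight at most $2n+(k+1)\sum_X\mathrm{gap}(X^*)^2$.

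The sets $X^*$ are disjoint, and none is a union of optimal clusters. The optimal clusters have spanning trees of total weight at most $2OPT$. Each $X^*$ is left by an edge of these trees, and each edge leaves at most two of the sets. So $\sum_X\mathrm{gap}(X^*)^2\le4OPT$. Apply Lemma 4.1 to every final group. □

### 4.2 Completing a Selection

From now on $d$ is fixed. A *level-$i$ cell* is a half-open cube of side $2^i$ in the standard dyadic grid. Let $\nu_i(X)$ be the number of level-$i$ cells that meet $X$.

**LEMMA 4.3.** *For every $\theta>0$ there is a $c_\theta$ such that, for all $X$ and $r>0$,*
$$\sum_{i:\,2^i\le r}4^i\nu_i(X)\le\theta S(X)+c_\theta r^2 .$$
*If $X$ is connected by edges of length at most $r$, then $W(X)\le\theta S(X)+O_\theta(r^2)$.*

PROOF. For $R\ge2^i$, the ball of radius $R$ around $\mu_X$ meets at most $(4R/2^i)^d$ cells and misses at most $S(X)/R^2$ points. Taking $R=a2^i(r/2^i)^{1/d}$ with $a\ge1$ gives
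$$4^i\nu_i(X)\le(4a)^d\,r2^i+a^{-2}S(X)(2^i/r)^{2/d}.$$
Sum the two geometric series and take $a$ large.

For the second claim, a minimum spanning tree has no edge longer than $r$, and at most $\nu_i(X)$ edges longer than $\sqrt d\,2^i$. Its weight is therefore at most $4d$ times the sum just bounded. □

The *level-$i$ graph* on a set joins two points if their level-$i$ cells coincide or touch. It contains all pairs at distance at most $2^i$, and its edges have length at most $2\sqrt d\,2^i$. A component of this graph is *bad* if it is infeasible and has at most $M4^i$ points, where $M$ is a constant fixed below.

We group the levels into *bands* $I_j=[b_j,b_{j+1})$, $1\le j\le J$, of $h$ levels each. We require $4^{b_1}\le1/M$ and $4^{b_{J+1}}\ge2S(P)$.

**DEFINITION 2.** *Let $Q_{J+1}=P$. A* selection *consists, for $j=J,\dots,1$, of a family $\mathcal A_j$ of disjoint feasible subsets of $Q_{j+1}$, each of cost at most $4^{b_{j+1}}$, where $Q_j=Q_{j+1}\setminus\bigcup\mathcal A_j$. Its penalty is $G=\sum_jG_j$, with*
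$$G_j=\sum_{i\in I_j}4^i\cdot\#\{\text{bad level-}i\text{ components of }Q_j\}.$$

The term $G_j$ does not depend on the choices made in lower bands. This is what allows the bands to be processed one at a time.

**LEMMA 4.4.** *There are constants $M,\Lambda\ge 1$, depending only on $d,k,\varepsilon$, such that any selection can be turned in polynomial time into a feasible clustering of cost at most*
$$(1+\varepsilon)n+\sum_{C\text{ selected}}\sigma(C)+\Lambda G .$$

PROOF. Put $V_i=Q_j$ for $i\in I_j$, and $V_{b_{J+1}}=P$. Let $H_i$ be the level-$i$ graph on $V_i$. The sets $V_i$ increase with $i$, and the last graph is complete. A selected cluster is either disjoint from $V_i$, or is contained in $V_i$ and costs at most $4^i$.

Run the merging process, starting from the selected clusters and the singletons of $Q_1$. For an infeasible group $X$, let $\ell(X)$ be the least $i\ge b_1$ such that $X\subseteq V_i$ and an edge of $H_i$ leaves $X$. The group chooses such an edge.

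Let $G(X)$ be the part of $G$ due to bad components contained in $X$, and put $r(X)^2=4(|X|/M+G(X))$. We show by induction that every infeasible group satisfies
$$4^{\ell(X)}\le r(X)^2. \tag{4}$$
Write $\ell=\ell(X)$. The case $\ell=b_1$ is immediate, so let $\ell>b_1$.

- If $X\subseteq V_{\ell-1}$, then $X$ is a union of components of $H_{\ell-1}$. One of these is infeasible, so it is bad or has more than $M4^{\ell-1}$ points. Either way (4) holds.
- Otherwise $X$ contains a selected cluster disjoint from $V_{\ell-1}$. That cluster was first merged by an edge chosen by an infeasible group $X'\subsetneq X$, and $\ell(X')\ge\ell$. Since $r(X')\le r(X)$, induction gives (4).

Let $X$ be critical. By (4), the chosen edges inside $X$, and the diameters of the selected clusters inside $X$, are all $O(r(X))$. We have $|X|<k$ or $S(X)<|X|$, so Lemma 4.3 gives $W(X)\le\theta|X|+O_\theta(r(X)^2)$.

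The edge chosen by $X$, if any, has weight $O(r(X)^2)$. If it ends in a selected cluster, that cluster has a tree of weight at most $2r(X)^2$, by (F2) and (4).

By (F5), these trees and edges span all final groups except the selected clusters that were never merged. Their total weight is at most $\theta n+O_\theta(n/M+G)$. Keep the unmerged clusters, and apply Lemma 4.1 to the other final groups. Choose first $\theta$ small, and then $M$ and $\Lambda$ large. □

### 4.3 Selecting Clusters

The selection step takes two further inputs: a number $\gamma\in(0,1]$ and a family $\mathcal F$ of subsets of $P$. Its dynamic program rounds coordinates, but treats members of $\mathcal F$ exactly.

**LEMMA 4.5.** *Fix $t$. Given $Y\subseteq P$ and $\xi\in(0,1)$, one can list ordered partitions of $Y$ into $t$ possibly empty parts, in time polynomial in the input length, $|\mathcal F|$ and $1/\xi$. Every such partition $(Y_a)$ has a* twin *$(Y'_a)$ in the list such that, for each $a$:*

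1. *$|Y'_a|=|Y_a|$;*
2. *$Y'_a=Y_a$ if $Y_a=Y\cap F$ for some $F\in\mathcal F$;*
3. *after each point is moved by at most $\xi\,\mathrm{diam}(Y_a)$, the two sets have equal sums and equal sums of squared norms.*

PROOF. For each part, guess whether it is empty or equals some $Y\cap F$, and if so fix it. For each other part, guess two points $p,p'$ that realize its diameter $\Delta$. This part accepts only points within $\Delta$ of $p$. It rounds them to a grid with origin $p$ and mesh $\xi\Delta/d$, up to a factor of two; no rounding is needed if $\Delta=0$.

In grid units, the count, sum and squared sum of each part take polynomially many values. Process the remaining points one at a time, storing one assignment for each attainable vector of these values. □

We take $\xi=\varepsilon\gamma/(9n^2)$. Apply the lemma to several disjoint sets $Y$. Let $Z$ be a union of parts and unchanged points, and let $Z'$ be the corresponding union of twins. After the moves in property 3, the two sets have equal cost. By (F1) and (F3), $\sqrt{S(Z')}$ is within $3\xi\sqrt{nS(Z)}$ of $\sqrt{S(Z)}$. Consequently,
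$$|Z'|=|Z|,\qquad |S(Z')-S(Z)|\le\frac{\varepsilon\gamma}{n}S(Z),\qquad \sigma(Z)\ge\gamma\ \Rightarrow\ \sigma(Z')\ge0. \tag{5}$$

**The objective.** The constants $\phi,h,L,N$ used below depend only on $d,k,\varepsilon$ and are fixed in Section 5.1. In band $j$, given $Q_{j+1}$, we aim to minimize
$$\Psi_j(\mathcal A_j)=\sum_{C\in\mathcal A_j}\big(\sigma(C)+\phi4^{b_j}\big)+\Lambda G_j .$$
The fee $\phi4^{b_j}$ pays for the harm that a selected cluster does to lower bands.

**Blocks.** Let $\rho=2^{b_{j+1}}$. A bad component at level $i\in I_j$ has fewer than $k$ points or costs less than $M4^i$. So there is an integer $L_0=L_0(d,k,M)$ such that its cells, together with the cells touching them, have diameter less than $L_0\rho$.

For a shift $s\in\{0,\dots,L-1\}$, tile space with *blocks* of side $L\rho$, with one corner at $(s\rho,\dots,s\rho)$. The *core* of a block is what remains after removing a margin of width $L_0\rho$ along each face.

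Whether a given set is a bad component depends only on which points remain in the neighborhood just described. That neighborhood meets at most one core. Hence, for families $\mathcal A_B$ lying in the cores of distinct blocks $B$,
$$\Psi_j\Big(\bigcup_B\mathcal A_B\Big)-\Psi_j(\emptyset)=\sum_B\big(\Psi_j(\mathcal A_B)-\Psi_j(\emptyset)\big). \tag{6}$$

**Candidates.** In each level-$b_j$ cell of a core, apply Lemma 4.5 with $t=N+1$ to the points of $Q_{j+1}$. Take one listed partition from every cell, in all possible ways. For each $a\le N$, unite the parts with index $a$; the parts with index $N+1$ stay unselected. The resulting nonempty sets form a *candidate* if they are all feasible and cost at most $4^{b_{j+1}}$ each. The empty family is always a candidate.

**Algorithm 1** (input $P,\gamma,\mathcal F$)

1. For each of the $h$ largest integers $b_1$ with $4^{b_1}\le1/M$, perform steps 2 and 3.
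2. For $j=J,\dots,1$:
   - for every shift, choose in each block a candidate minimizing $\Psi_j$, and unite these candidates;
   - let $\mathcal A_j$ be the union with the smallest $\Psi_j$ over all shifts.
3. Complete the selection by Lemma 4.4.
4. Output the cheapest clustering found.

### 4.4 Runtime Analysis

The number of bands is $O(1+\log S(P))$, which is polynomial in the input length. For each band and shift, at most $n$ blocks are nonempty. Each core has at most $(L2^h)^d$ cells of level $b_j$, so it has polynomially many candidates. Each value of $\Psi_j$ is computed exactly in polynomial time. For fixed $d,k,\varepsilon$, Algorithm 1 therefore runs in time polynomial in the input length, $|\mathcal F|$ and $1/\gamma$.

## 5. EVALUATION OF CLUSTERING QUALITY

We first identify the clusterings with which Algorithm 1 can compete. We then bound how far the best of them can be from the optimum.

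### 5.1 Comparison with Regular Clusterings

**DEFINITION 3.** *A feasible clustering is* $(\gamma,\mathcal F)$-regular *if every nonempty union of its clusters has slack at least $\gamma$ or belongs to $\mathcal F$.*

**THEOREM 5.1.** *For fixed $d$ and Sig, Algorithm 1 outputs a feasible clustering of cost at most $(1+\varepsilon)$ times that of any $(\gamma,\mathcal F)$-regular clustering.*

PROOF. Let $\mathcal O$ be regular, with cost $\Omega\ge n$. We use constants $\kappa,\phi,g,h,L,N$, chosen in this order. The integer $g$ satisfies $4^g\ge\max(\kappa,\phi/\varepsilon)$.

*The comparison families.* Call $O\in\mathcal O$ *marginal* if $4^{b_j-1}\le S(O)<4^{b_j+g}$ for some $j\le J+1$. Say that $O$ *belongs to band $j$* if $4^{b_j+g}\le S(O)<4^{b_{j+1}-1}$.

Each cluster is marginal for at most $g+1$ choices of $b_1$. We analyze a run in which the marginal clusters cost at most $(g+1)\Omega/h$.

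A cluster of band $j$ has diameter below $\rho$. Call it *cut* if it lies in no core. This happens for at most $d(2L_0+2)$ shifts. We can therefore fix one shift per band so that the cut clusters cost at most $d(2L_0+2)\Omega/L$ in total.

A core is *crowded* if it contains more than $N$ clusters of its band. Let $\mathcal O_j$ consist of the clusters of band $j$ that lie both in $Q_{j+1}$ and in a core that is not crowded. Here $Q_{j+1}$ is the set left by the algorithm. Put $R_j=Q_{j+1}\setminus\bigcup\mathcal O_j$. For $i\in I_j$, let $E_i$ count the level-$i$ components of $R_j$ that are not unions of clusters of $\mathcal O$. We claim that
$$\Psi_j(\mathcal A_j)\le\sum_{O\in\mathcal O_j}\big(\sigma(O)+2\varepsilon S(O)\big)+\Lambda\sum_{i\in I_j}4^iE_i. \tag{7}$$

In each level-$b_j$ cell of a core, $\mathcal O_j$ and $R_j$ induce a partition into $N+1$ parts. Replace each such partition by its twin. Part sizes are unchanged, so the unselected points occupy the same cells as before. Their components at all levels of $I_j$ thus correspond to those of $R_j$.

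Let $Z$ be a cluster of $\mathcal O_j$, or a component that is a union of clusters of $\mathcal O$. If $Z\in\mathcal F$, then each of its parts is the intersection of $Z$ with a cell, so $Z'=Z$. Otherwise $\sigma(Z)\ge\gamma$, and $Z'$ is feasible by (5). Hence at most $E_i$ level-$i$ components are bad after the replacement.

By (5), the twin of $O\in\mathcal O_j$ costs at most $(1+\varepsilon)S(O)\le4^{b_{j+1}}$. Its fee is at most $\varepsilon S(O)$. So the twins form a candidate in every block, and their union satisfies (7). By (6), the algorithm does at least as well.

*Bounding the penalties.* A component counted by $E_i$ meets a cluster $O\in\mathcal O$ that it does not contain. Such an $O$ meets a cluster selected in a higher band, or else it lies in $R_j$ and has diameter above $2^i$. In the latter case $S(O)>4^i/2$.

Distinct components occupy distinct cells. So $E_i$ is at most the number of level-$i$ cells that meet clusters of the following four types. For each type we bound its contribution to $\Lambda\sum_i4^iE_i$, summed over all bands.

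*Type 1: $S(O)\ge\kappa4^i$.* By Lemma 4.3, the contribution of $O$ is at most $\Lambda(\theta+c_\theta/\kappa)S(O)$. For suitable $\theta$ and $\kappa$, the total is at most $\varepsilon\Omega$.

*Type 2: $S(O)<\kappa4^i$, and $O$ meets a cluster $C\in\mathcal A_{j'}$ with $j'>j$.* Then $O$ lies within distance $\sqrt{2\kappa}\,2^i$ of $C$. All such $O$ together meet $O_\kappa(\nu_i(C))$ cells. Sum over $i<b_{j'}$ by Lemma 4.3, with $\theta$ small in terms of $\kappa$. For large $\phi$, the contribution due to $C$ is at most $\varepsilon(S(C)+\phi4^{b_{j'}})$. The total is at most $\varepsilon(n+\Psi)$, where $\Psi=\sum_j\Psi_j(\mathcal A_j)$.

Every remaining $O$ lies in $R_j$ and has $4^i/2<S(O)<\kappa4^i$. It is therefore marginal or belongs to band $j$. Since $O\notin\mathcal O_j$, two types remain.

*Type 3: $O$ is marginal or cut, and $4^i<2S(O)$.* By Lemma 4.3 with $\theta=1$, its contribution is at most $\Lambda(1+2c_1)S(O)$. For large $h$ and $L$, the total is at most $\varepsilon\Omega$.

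*Type 4: $O$ belongs to band $j$ and lies in a crowded core.* All cells of this core together contribute at most $\Lambda h(L2^h)^d4^{b_j+h}$. Its clusters of band $j$ cost more than $N4^{b_j}$. For large $N$, the total is at most $\varepsilon\Omega$.

The clusters of $\mathcal O$ have total slack $\Omega-n$. Summing (7) gives
$$\Psi\le\Omega-n+5\varepsilon\Omega+\varepsilon(n+\Psi),$$
so $\Psi\le\Omega-n+O(\varepsilon)\Omega$. By Lemma 4.4, the output costs at most $(1+\varepsilon)n+\Psi\le(1+O(\varepsilon))\Omega$. □

### 5.2 The Price of Regularity

The next lemma creates slack in nearby clusters. It is the only source of the term $1/4$.

**LEMMA 5.2.** *Let $0<\gamma\le1$. Consider two or three disjoint feasible sets with union $U$ and total cost $\Omega$. Suppose that their means are pairwise within $\Delta$, and that the union of any two has slack at least $\gamma$. Then $U$ has a partition into feasible sets, each of slack at least $\gamma$, with total cost at most*
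$$(1+O(\varepsilon))\Omega+|U|/4+O_\varepsilon(\Delta^2).$$

PROOF. Let $t=\lceil4/\varepsilon^6\rceil$ and $N_1=t/\varepsilon^3+k$. Consider a pair $A,B$ with $D=\|\mu_A-\mu_B\|$. Call it *cheap* if $m(A,B)\le\varepsilon(S(A)+S(B))+N_1D^2$. Call it *close* if $D\le1+\varepsilon$.

By (1), merging a close pair adds at most $(1+\varepsilon)^2(|A|+|B|)/4$ to the cost. Since $m(A,B)\le\min(|A|,|B|)D^2$, a pair that is not cheap satisfies
$$|A|,|B|>N_1,\qquad D^2>\varepsilon v_A,\ \varepsilon v_B,\qquad m(A,B)>\varepsilon N_1. \tag{8}$$

For such a pair there is a $t$-subset $A_0\subseteq A$ with
$$\sum_{p\in A_0}\|p-\mu_A\|^2\le(1+\varepsilon)tv_A,\qquad \|\mu_{A_0}-\mu_A\|\le\varepsilon^2D. \tag{9}$$
Indeed, for a random $t$-subset the sum has expectation $tv_A$, and $\|\mu_{A_0}-\mu_A\|^2$ has expectation at most $v_A/t\le\varepsilon^5D^2/4$. By Markov's inequality, the two failure probabilities are at most $1/(1+\varepsilon)$ and $\varepsilon/4$, which sum to less than one. Choose $B_0\subseteq B$ likewise.

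*Two sets.* If the pair is cheap or close, merge it. Otherwise exchange $A_0$ and $B_0$, and let $A'=(A\setminus A_0)\cup B_0$.

Apply (2) to $A'$ with $z=\mu_A$. The points of $B_0$ contribute at least $(1-2\varepsilon^2)tD^2$. The subtracted term is at most $4t^2D^2/|A|\le\varepsilon^2tD^2$. Using $v_A\ge1$ and $|A|\ge(1+\varepsilon)t$, we get
$$\begin{aligned}\sigma(A')&\ge|A|(v_A-1)-(1+\varepsilon)tv_A+(1-3\varepsilon^2)tD^2\\&\ge t\big[(1-3\varepsilon^2)(1+\varepsilon)^2-(1+\varepsilon)\big]\ \ge\ 1 .\end{aligned}$$
By (8) and (9), $S(A')\le S(A)+O_\varepsilon(D^2)$, and the mean moves by at most $D$. The same holds for the other new set. So the exchange does not use the allowance $|U|/4$.

*Three sets $A,B,C$.* If some pair is cheap, merge it. Failing that, if some pair is not close, perform the exchange on it. Either step produces a set of slack at least $\gamma$ whose mean is within $2\Delta$ of the third mean. Apply the two-set case to this set and the third set.

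It remains to treat the case where all pairs are close and none is cheap. Take $A_0$ as in (9) for the pair $A,B$, and write $\sum_{p\in A_0}\|p-\mu_A\|^2=tu$. By (8), $\varepsilon<D^2\le(1+\varepsilon)^2$. By (8) and (9), every $z$ in the convex hull of the three means satisfies
$$\sum_{p\in A_0}\|p-z\|^2\le 2tu+2t(1+\varepsilon)^2\le3t/\varepsilon. \tag{10}$$

If $u\le1-\varepsilon/2$, use the sets $A\setminus A_0$ and $A_0\cup B\cup C$. By (2),
$$\sigma(A\setminus A_0)\ge t(1-u)-t\varepsilon^4D^2\ge1.$$
The second set has slack at least $m(B,C)-t>\varepsilon N_1-t\ge1$.

If $u>1-\varepsilon/2$, use the sets $B\cup A_0$ and $(A\cup C)\setminus A_0$. By (9), $\sum_{p\in A_0}\|p-\mu_B\|^2\ge tu+(1-2\varepsilon^2)tD^2$. So (2) with $z=\mu_B$ gives
$$\sigma(B\cup A_0)\ge t\big(u-1+(1-3\varepsilon^2)D^2\big)\ge t(\varepsilon/2-3\varepsilon^3)\ge1 .$$
By (2) and (10), removing $A_0$ lowers $S(A\cup C)$ by at most $6t/\varepsilon$. So the second set has slack at least $\varepsilon N_1-6t/\varepsilon\ge1$.

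In both cases, each set has at least $k$ points. We merged one close pair and moved $A_0$. By (10), the move costs at most $3t/\varepsilon$, which is $O_\varepsilon(\Delta^2)$ because $\Delta^2>\varepsilon$. □

For an integer $N_0$, let $\mathcal F_{N_0}$ consist of all subsets of $P$ that differ in at most $N_0$ points from $P\cap\mathcal B$. Here $\mathcal B$ is empty or is a closed ball centered at a point of $P$. This family has $O(n^{N_0+2})$ members and can be listed in polynomial time.

**THEOREM 5.3.** *Let $\gamma=\varepsilon^2/(2n^2)$. For a constant $N_0=N_0(\varepsilon,k)$, there is a $(\gamma,\mathcal F_{N_0})$-regular clustering of cost at most $(1+O(\varepsilon))OPT+n/4$.*

PROOF. Start from an optimal clustering, and merge two clusters whenever their means are within $\varepsilon/n$. This adds at most $\varepsilon^2$ to the cost. Let $\Omega$ be the new cost. By (1), any union of two or more clusters now has slack at least $\gamma$.

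Let $\delta>0$ be small and $N_0=\lceil3/\delta\rceil$. Call a cluster $A$ *complex* if $A\notin\mathcal F_{N_0}$. We link every complex cluster to some other cluster, by an edge between their means.

For complex $A$, let $\mathcal B_A$ be the ball of radius $r_A=\sqrt{\delta S(A)}$ around the point of $A$ nearest to $\mu_A$. Since $|A|>N_0$, this point is within $r_A$ of $\mu_A$. The squared distances of the points of $A$ from it sum to at most $2S(A)$, so at most $2/\delta$ of them lie outside $\mathcal B_A$. As $A$ is complex, $\mathcal B_A$ must contain more than $1/\delta$ points of other clusters.

If $\mathcal B_A$ meets the ball of another complex cluster $A'$ with $r_{A'}\le r_A$, link $A$ to $A'$. This edge has weight at most $16r_A^2$.

The balls of the remaining complex clusters are pairwise disjoint. Let $e(p)$ be the distance from $p$ to the mean of its own cluster. For each remaining $A$, choose $p\in(P\cap\mathcal B_A)\setminus A$ with least $e(p)$, and link $A$ to the cluster of $p$. This edge has weight at most
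$$8r_A^2+2e(p)^2\le8r_A^2+2\delta\sum_{p'\in P\cap\mathcal B_A}e(p')^2 .$$
So all links together weigh at most $18\delta\Omega$.

In each linked component with at least two clusters, order the means by (F4). Cut this order into runs of two or three. The squared diameters of the runs sum to $O(\delta\Omega)$. Apply Lemma 5.2 to every run. For small $\delta$, the resulting clustering costs at most $(1+O(\varepsilon))OPT+n/4$.

Consider a nonempty union of its clusters. If it contains a new cluster or two old ones, its slack is at least $\gamma$. Otherwise it is a single unlinked cluster, which belongs to $\mathcal F_{N_0}$. □

### 5.3 Results

We now return to the original units.

**THEOREM 5.4.** *For fixed $d$, Sig and $\varepsilon>0$, a deterministic polynomial-time algorithm finds a feasible clustering of cost at most $(1+\varepsilon)OPT+n\cdot Var/4\le(5/4+\varepsilon)OPT$.*

PROOF. Run Algorithm 1 with the $\gamma$ and $\mathcal F_{N_0}$ of Theorem 5.3. Apply Theorem 5.1, and use $OPT\ge n\cdot Var$. □

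By Theorem 3.1, the constant $5/4$ is optimal for every $d\ge2$ unless P = NP. That reduction uses exponentially fine coordinates and an exact variance test. The next theorem shows that it needs both.

**THEOREM 5.5.** *Fix $d$, Sig and $\varepsilon>0$.*

*(a) For $\gamma\in(0,1]$, one can find a clustering of cost at most $(1+\varepsilon)OPT$ whose clusters have at least Sig points and variance at least $Var/(1+\gamma)$. The time is polynomial in the input length and $1/\gamma$.*

*(b) If all coordinates are integers of absolute value at most $\Gamma$, one can find a feasible clustering of cost at most $(1+\varepsilon)OPT$. The time is polynomial in the input length and $\Gamma$.*

PROOF. (a) With respect to the threshold $Var/(1+\gamma)$, an optimal clustering of the original instance is $(\gamma,\emptyset)$-regular. Apply Theorem 5.1 with that threshold.

(b) The variance of a set of $s$ integer points is a multiple of $1/s^2$. Distinct numbers of this form, for $s\le n$, differ by at least $n^{-4}$. Let $V$ be the least such number with $V\ge Var$. Then $V\le d\Gamma^2$, because $P$ is feasible. The thresholds $Var$, $V$ and $V-n^{-4}/2$ define the same feasible sets. Apply (a) with threshold $V$ and $\gamma=\min\{1,1/(2n^4V)\}$. □

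## 6. CONCLUSION

For fixed *Sig* and fixed $d\ge2$, the approximation threshold of CDC is exactly $5/4$ unless P = NP. It drops to $1$ on inputs of polynomial precision. The two bounds on the threshold describe the same configuration. A cluster that barely meets the variance bound can be computationally hidden among the points of a neighbor. Merging the two, when their means are $\sqrt{Var}$ apart, costs up to $Var/4$ per point.

Several questions remain. Our running times have very large exponents, so the results concern approximability and do not replace the heuristic of [12] in practice. We have not determined the threshold on the line, in unbounded dimension, or when *Sig* is part of the input. Our proofs also rely on mean representatives and do not cover the medoid variant.
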